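\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Direct Proof of the Plotkin-type Bound on Function-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Function-correcting codes (FCCs) are systematic codes that protect a chosen function of the message against channel errors. Jagatti and Rajan (2026) bounded their redundancy from below, for an arbitrary function under the Hamming metric, in terms of the sizes of the preimage sets and the distances inside them. In this paper, we prove this bound by one count of the distances between whole codewords. The proof needs only the definition of an FCC and the Cauchy--Schwarz inequality; distance requirement matrices and irregular-distance codes play no part. The same count restricts the cases of equality and sharpens the corresponding bound for the $b$-symbol distance, for $b$ between two and the message length. The known bounds for linear functions and monomial mappings follow in a few lines.
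\end{abstract}

\section{Introduction}
A receiver often needs one attribute of a message more than it needs the message itself. Function-correcting codes (FCCs), due to Lenz et al.~\cite{lenz}, append just enough redundancy for a prescribed function of the message to survive $t$ errors. The least such redundancy is expressed in~\cite{lenz} through a distance requirement matrix (DRM), which lists how far apart each pair of parity vectors must be. Plotkin's averaging argument~\cite{plotkin} then bounds the redundancy by the sum of the entries of this matrix.

Later work has made this bound easier to evaluate. Linear functions were treated in~\cite{premlal}. For an arbitrary function, Jagatti and Rajan~\cite[Theorem~2]{jr} gave a bound involving only the sizes of the preimage sets and the distances inside them, and evaluated it for monomial mappings. The bound also appears in~\cite[Corollary~1]{wg}, as the Hamming case of a result on Wyner--Graham distances, and an analogue for the $b$-symbol distance is given in~\cite{bsym}. All these proofs average over the parity vectors and then estimate the sum of the DRM.

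Averaging over whole codewords is Plotkin's original method. It was applied to FCCs with data protection by Rajput et al.~\cite[Section~VIII]{dp}, and to their symbol-pair version by Singh and Singh~\cite{singh}. These are the arguments closest to ours. They bound every distance inside a preimage set by one constant, the data-protection distance. For an ordinary FCC only the constant $1$ is guaranteed, and this does not give the bound of~\cite{jr}. What we add is a small observation: two systematic codewords are at least as far apart as their messages, and putting this in place of the constant gives exactly the bound of~\cite{jr}.

The contributions of this paper are the following.
\begin{itemize}
\item We give a one-paragraph, self-contained proof of \cite[Theorem~2]{jr} in its full generality (Theorem~\ref{main}).
\item We deduce that, for $t\ge1$ and apart from binary messages of length two, the unrounded bound can be attained only by constant or injective functions.
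\item For the $b$-symbol distance with $b$ at most the message length, we replace the factor $2t-b+2$ in \cite[Theorem~1]{bsym} by $2t+1$.
\end{itemize}

\subsection{Notations}
Throughout, $\mathbb{F}_q$ is the field with $q$ elements, and $k\ge1$ and $t\ge0$ are integers. We write $w_H$ for Hamming weight and $d_H$ for Hamming distance. Pairs of messages are ordered, and their two entries may coincide.

\section{Preliminaries}
\begin{definition}[\cite{lenz}]
Let $f$ be a function on $\mathbb{F}_q^k$. An \emph{$(f,t)$-FCC} of redundancy $r$ is an encoding $\mathcal{E}(x)=(x,p(x))$, with $p(x)\in\mathbb{F}_q^r$, such that
\[
d_H(\mathcal{E}(x),\mathcal{E}(y))\ge 2t+1\quad\text{whenever } f(x)\ne f(y).
\]
The least possible $r$ is the \emph{optimal redundancy} $r_f(k,t)$.
\end{definition}

\begin{definition}[\cite{jr}]
The \emph{total intra-preimage distance} of $f$ is
\[
S=\sum_{x,y:\,f(x)=f(y)}d_H(x,y).
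\]
\end{definition}

\section{Plotkin-type Bound for an Arbitrary Function}

\begin{theorem}[{\cite[Theorem~2]{jr}}]\label{main}
Let $f$ be any function on $\mathbb{F}_q^k$, with preimage sets of sizes $\ell_1,\dots,\ell_m$. Then
\begin{equation}\label{bound}
r_f(k,t)\ge\frac{(2t+1)\bigl(q^{2k}-\sum_{g=1}^m\ell_g^2\bigr)+S}{q^{2k-1}(q-1)}-k.
\end{equation}
\end{theorem}

\begin{proof}
Take an $(f,t)$-FCC $\mathcal{E}$ of redundancy $r$, and let $T$ be the sum of $d_H(\mathcal{E}(x),\mathcal{E}(y))$ over all pairs of messages. Each of the $q^{2k}-\sum_g\ell_g^2$ pairs with $f(x)\ne f(y)$ contributes at least $2t+1$. Every other pair contributes at least $d_H(x,y)$, because its codewords begin with $x$ and $y$. On the other hand, a coordinate in which each symbol $a$ occurs $N_a$ times contributes $q^{2k}-\sum_aN_a^2$ to $T$, and $\sum_aN_a^2\ge(\sum_aN_a)^2/q=q^{2k-1}$ by Cauchy--Schwarz. There are $k+r$ coordinates, so
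\begin{equation}\label{count}
\begin{split}
(2t+1)\Bigl(q^{2k}-\sum_g\ell_g^2\Bigr)+S&\le T\\
&\le(k+r)\,q^{2k-1}(q-1).
\end{split}
\end{equation}
Solving for $r$ gives \eqref{bound}.
\end{proof}

The field structure was not used, so the proof holds over any alphabet of size $q\ge2$.

For comparison, the proofs in~\cite{jr,wg} bound the distances between parity vectors as we did for codewords, and need four further steps:
\begin{enumerate}
\item pass from the FCC to an irregular-distance code for the DRM;
\item remove the truncation from its entries $\max(0,2t+1-d_H(x,y))$;
\item write the distance sum across preimage sets as the sum over all pairs of messages minus $S$;
\item evaluate the sum over all pairs of messages.
\end{enumerate}
(Step 2 is written as an equality in \cite[Eq.~(5)]{jr}. In general it is an inequality in the required direction, as in~\cite{wg}.) These steps subtract the message coordinates and then account for them separately. In \eqref{count} they are never subtracted, and the term $-k$ is just the difference between redundancy and length. The longer route does pass through the DRM bound of~\cite{lenz}, which can be stronger than \eqref{bound} but is not needed to prove it.

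The rest of the paper gives consequences of Theorem~\ref{main} and its proof.

\subsection{Recovering the Classical Plotkin Bound}
For an injective $f$ we have $\ell_g=1$ and $S=0$. With $M=q^k$ and $d=2t+1$, inequality \eqref{count} reads $d(1-1/M)\le(k+r)(1-1/q)$, which is Plotkin's bound.

\begin{example}\label{tetra}
For $q=3$, $k=2$, $t=1$ and $f$ injective, the right side of \eqref{bound} is $3\cdot72/54-2=2$. It is attained by the ternary $[4,2,3]$ Hamming code.
\end{example}

\subsection{Plotkin-type Bound for Linear Functions}
Let $f:\mathbb{F}_q^k\to\mathbb{F}_q^l$ be linear and onto, and put $s=\sum_{u\in\ker f}w_H(u)$. The pairs with equal values are the $q^{2k-l}$ pairs $(x,x+u)$ with $u\in\ker f$, so $S=q^ks$. Theorem~\ref{main} gives the bound of~\cite{premlal}, in the form stated in~\cite{jr}:
\[
r_f(k,t)\ge\frac{q(2t+1)(1-q^{-l})}{q-1}+\frac{s}{(q-1)q^{k-1}}-k.
\]

\subsection{Equality in the Bound}
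Conditions for equality are given in~\cite{wg} in terms of the DRM, and the construction of codes meeting them is left open there. From our proof, equality holds throughout \eqref{count} if and only if
\begin{itemize}
\item[(i)] every symbol occurs $q^{k-1}$ times in every coordinate;
\item[(ii)] codewords with different function values are at distance exactly $2t+1$;
\item[(iii)] $p$ is constant on each preimage set.
\end{itemize}

\begin{corollary}
Let $t\ge1$ and $(q,k)\ne(2,2)$. If $r_f(k,t)$ equals the right side of \eqref{bound}, without rounding, then $f$ is constant or injective.
\end{corollary}

\begin{proof}
An optimal code satisfies (i)--(iii). Suppose that a preimage set $\mathcal{A}$ contains distinct messages $x,x'$. We show that $f$ is constant.

If $k=1$, then (i) makes every parity coordinate injective, so $r=0$ by (iii). Words of length one cannot be at distance $2t+1$, so $f$ is constant.

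Let $k\ge2$. By (ii) and (iii), a message outside $\mathcal{A}$ is equally far from all elements of $\mathcal{A}$. Of the $k(q-1)$ messages at distance one from $x$, at most $\max(2,q-2)<k(q-1)$ are at distance one from $x'$. Hence one of them lies in $\mathcal{A}$, and $\mathcal{A}$ contains two messages $u,u'$ differing in a single coordinate $i$. It then contains the whole hyperplane $\{y:y_i=u_i\}$, whose points are closer to $u$ than to $u'$. Fix $j\ne i$. For any symbol $a$, this hyperplane contains two messages that differ only in coordinate $j$, one of them having $a$ there. The same reasoning gives $\{y:y_j=a\}\subseteq\mathcal{A}$ for every $a$, so $\mathcal{A}=\mathbb{F}_q^k$.
\end{proof}

Constant functions attain the bound with $r=0$, and Example~\ref{tetra} is an injective case. The exception is necessary: for $f(x)=x_1+x_2$ on $\mathbb{F}_2^2$, appending $2t$ copies of $f(x)$ satisfies (i)--(iii).

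\subsection{Plotkin-type Bound for the $b$-Symbol Distance}
A \emph{window} is a block of $b$ cyclically consecutive positions, indexed by its starting position. The $b$-symbol distance $d_b$ counts the windows on which two words differ. Define $r_f^b(k,t)$ and $S_b$ as in Section~II, with $d_b$ in place of $d_H$.

\begin{theorem}
For $1\le b\le k$ and any function $f$ on $\mathbb{F}_q^k$,
\[
r_f^b(k,t)\ge\frac{(2t+1)\bigl(q^{2k}-\sum_{g=1}^m\ell_g^2\bigr)+S_b}{q^{2k}(1-q^{-b})}-k.
\]
\end{theorem}

\begin{proof}
We first check that $d_b(\mathcal{E}(x),\mathcal{E}(y))\ge d_b(x,y)$; for $b=2$ this is \cite[Lemma~3]{singh}. Let $x\ne y$, and let $j$ be the last position where they differ. Suppose they differ on the window starting at $i$. If $i\le j$, the window meets a difference before any wrap-around, so the codewords also differ on the window starting at $i$. If $i>j$, it meets one only after wrapping around, so the codewords differ on the window starting at $i+r$. These codeword windows are all distinct, which proves the inequality.

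Now repeat the proof of Theorem~\ref{main} with the $k+r$ windows as coordinates. A window takes at most $q^b$ values, so it contributes at most $q^{2k}(1-q^{-b})$ to $T$.
\end{proof}

The bound of \cite[Theorem~1]{bsym} has $2t-b+2$ in place of $2t+1$. The loss of $b-1$ there comes from separating the parity vector from the message, which our count never does.

\section{FCCs for Monomial Mappings}
Identify $\mathbb{F}_{q^k}$ with $\mathbb{F}_q^k$ through any $\mathbb{F}_q$-basis. We recover the monomial bound of~\cite{jr}, computing $S$ as is done there.

\begin{corollary}[{\cite[Theorem~3]{jr}}]
Let $f(x)=x^n$ on $\mathbb{F}_{q^k}$ with $n\ge1$, and let $\ell=\gcd(n,q^k-1)$. Then $S=(\ell-1)k(q-1)q^{k-1}$ and
\[
r_f(k,t)\ge\frac{(2t+1)(q^k-1)(q^k-\ell+1)+S}{q^{2k-1}(q-1)}-k.
\]
\end{corollary}

\begin{proof}
The cyclic group $\mathbb{F}_{q^k}^{*}$ has $\ell-1$ elements $\omega\ne1$ with $\omega^n=1$. The pairs of distinct messages with equal values are the pairs $(x,\omega x)$ with $x\ne0$ and such an $\omega$. This leaves $(q^k-1)(q^k-\ell+1)$ pairs with different values. For each $\omega$, the difference $x-\omega x$ runs over all nonzero vectors, whose weights total $k(q-1)q^{k-1}$. This gives $S$, and Theorem~\ref{main} applies.
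\end{proof}

\section{Conclusion}
The Plotkin-type bound for FCCs is a comparison of two estimates for the total distance between codewords. Counting by pairs of messages gives its numerator, and counting by coordinates gives its denominator and the term $-k$. Keeping the codewords whole removes the DRM from the proof, makes the conditions for equality explicit, and avoids the loss in the earlier $b$-symbol bound.

\end{document}
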